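# How Many Countries Does Double-POET Need? Exact Consistency Thresholds for Global and National Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double-POET estimates the covariance matrix of $p$ assets by extracting global principal components, then national ones, and thresholding what remains. With strong factors and $p^c$ assets per country, it is known to be consistent in the relative Frobenius norm for $1/4<c<3/4$. We ask whether this window belongs to the estimator or to its proof. For Gaussian returns, we show that there is no lower limit, and that the upper limit is real and equals $4/5$. For global and national factors of strengths $a_1$ and $a_2$, the boundary is $c=(1+3a_1)/(3+2a_2)$, and the critical sample size stays at $\sqrt p$. The obstruction is a rotation of the estimated national loadings, which we compute with its exact constant. Running the two principal component steps $s$ times moves the strong-factor boundary to exactly $4s/(4s+1)$. After $\log p$ runs the bias is negligible, even for a fixed, sufficiently large number of countries. For minimum variance portfolios, the same bias matters from $c=2/3$ on.

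## 1 Introduction

Factor models are a standard way to estimate a covariance matrix when assets outnumber observations. International panels usually call for two kinds of factors: global factors that move every series, and national factors that move the series of one country (Kose, Otrok, and Whiteman, 2003). Estimators of such multi-level models have been developed by Breitung and Eickmeier (2016), Choi et al. (2018), and Han (2021). For recent work, see Stanton et al. (2024), Bellocca et al. (2026), and Zhang et al. (2026). This literature is mainly concerned with factors and loadings. It has long recognized that principal components of the whole panel can be contaminated by group-specific factors (Boivin and Ng, 2006; Breitung and Eickmeier, 2016).

For the covariance matrix itself, Fan, Liao, and Mincheva (2013) introduced the POET estimator, and Choi and Kim (2023) extended it to two levels under the name Double-POET. Suppose that there are $T$ observations on $J$ countries, each with about $n=p^c$ assets. For strong factors, Choi and Kim prove consistency in the relative Frobenius norm when $T\gg\sqrt p\log p$ and $1/4<c<3/4$. They attribute the lower limit to national estimation errors that accumulate over countries. They remove the upper limit when global and national loadings are orthogonal. As the factors weaken, their window closes quickly and the required $T$ soon exceeds $p$. To our knowledge, it has not been asked whether any of these restrictions is necessary.

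This paper finds the exact range of consistency. The lower limit on $c$ and the extra observations for weak factors turn out to be unnecessary, but an upper limit exists. The global step absorbs a share of order $1/J$ of each national factor. As a result, the national step returns loadings that are rotated by an angle of order $1/J$. This rotation adds a variance of order $n/J^2$ to $J-1$ orthogonal portfolios whose true variance is bounded, which costs $\sqrt n/J^2$ in the relative Frobenius norm. Double-POET therefore needs $J\gg p^{1/5}$ countries.

We then show that each repetition of the two steps divides the angle by a further factor of order $J$, so that $s$ sweeps need exactly $J\gg p^{1/(4s+1)}$. The repetition is a form of the block coordinate descent of Parshakova et al. (2023), one sweep of which is used as an initializer by Parshakova, Hastie, and Boyd (2024). Describing such iterations through tangent spaces is a familiar idea from alternating projections (Lewis and Malick, 2008). Our contribution is the statistical error of each iterate, with matching lower bounds.

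Section 2 describes the model and the estimators. Section 3 gives the rates, the bias expansion, and the thresholds. Section 4 treats portfolio allocation, and Section 5 concludes. The Appendix contains the proofs.

## 2 Model Setup and Estimation Procedure

We write $\|A\|$, $\|A\|_F$, $\|A\|_{\max}$, and $\|A\|_{2,\infty}$ for the operator norm, the Frobenius norm, the largest absolute entry, and the largest Euclidean norm of a row. For symmetric $A$, let $[A]_d$ be the part of its spectral decomposition that belongs to the $d$ largest eigenvalues, with negative eigenvalues replaced by zero. For $W$ of full column rank, put
$$
W^\dagger=W(W'W)^{-1},\qquad P_W=W^\dagger W',\qquad \Pi_WA=P_WA+AP_W-P_WAP_W .
$$
The rows of $A$ that belong to country $j$ are denoted by $A^j$, and the $j$th diagonal block of a $p\times p$ matrix by $A^{jj}$. For a block diagonal loading matrix, the superscript $j$ denotes its $j$th block. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $p$ or $j$.

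### 2.1 Multi-Level Factor Model

The return vector is $y_t=BG_t+\Lambda F_t+u_t$. Here $G_t$ holds $k$ global factors, $F_t$ stacks $r_j$ national factors for each country $j\le J$, and $\Lambda=\operatorname{diag}(\Lambda^1,\dots,\Lambda^J)$ with $\Lambda^j$ of size $p_j\times r_j$. All factors have unit variance and are uncorrelated with one another and with $u_t$. Thus
$$
\Sigma=L+\Sigma_u,\qquad L=BB'+\Lambda\Lambda' .
$$
Country membership is known. The sparsity of $\Sigma_u$ is measured by $m_p=\max_i\sum_{i'}|\sigma_{u,ii'}|^q$ for a fixed $q\in[0,1)$. Errors are measured in the relative Frobenius norm
$$
\|A\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F .
$$

### 2.2 Iterated Double-POET Procedure

Let $S=T^{-1}\sum_t y_ty_t'$ and $\widehat\Lambda_0=0$. Sweep $s=1,2,\dots$ has two steps.

1. *Global step.* Compute $\widehat B_s\widehat B_s'=[S-\widehat\Lambda_{s-1}\widehat\Lambda_{s-1}']_k$.
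2. *National step.* For each $j$, compute $\widehat\Lambda_s^j\widehat\Lambda_s^{j\prime}=[(S-\widehat B_s\widehat B_s')^{jj}]_{r_j}$.

Double-POET stops after one sweep. The $s$-sweep estimator ends with one more global step. Their factor parts are
$$
\widehat L^{\mathcal D}=\widehat B_1\widehat B_1'+\widehat\Lambda_1\widehat\Lambda_1',\qquad
\widehat L_s=\widehat B_{s+1}\widehat B_{s+1}'+\widehat\Lambda_s\widehat\Lambda_s' .
$$
Given a factor part $\widehat L$, write $S-\widehat L=(\hat\sigma_{ii'})$. We obtain $\widehat\Sigma_u$ by hard or soft thresholding of the off-diagonal entries at the levels $\tau|\hat\sigma_{ii}\hat\sigma_{i'i'}|^{1/2}$. The final estimator $\widehat L+\widehat\Sigma_u$ is denoted by $\widehat\Sigma^{\mathcal D}$ or $\widehat\Sigma_s$.

*Every result below that is stated for $s=1$ is also proved for Double-POET.*

## 3 Asymptotic Properties

Let $n$ be the order of the country sizes, and let $g$ and $\ell$ be the orders of the global and national eigenvalues. In the notation of Choi and Kim (2023), $n=p^c$, $g=p^{a_1}$, and $\ell=p^{ca_2}$.

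**Assumption 3.1.**

(i) The vectors $y_t$ are independent $N(0,\Sigma)$. The numbers $k$ and $r_j$ are positive, bounded, and known, and $p_j\asymp n$.

(ii) $\|B\|_{\max}+\|\Lambda\|_{\max}\lesssim1$. All eigenvalues of $B'B$, $\Lambda^{j\prime}\Lambda^j$, and $\Sigma_u$ are of exact order $g$, $\ell$, and $1$, respectively.

(iii) As $p\to\infty$,
$$
\eta:=\frac{m_p}{\ell}+\sqrt{\frac pg\cdot\frac n\ell\cdot\frac{\log p}{T}}\longrightarrow0 .
$$

**Remark 3.1.** Choi and Kim assume $a_1>(3+2c)/5$ and $a_2>3/5$. These inequalities give $c<a_1$ and $pn/(g\ell)=o(p^{2/5}/\log p)$. In their range, part (iii) therefore holds when $T\gtrsim p^{2/5}$ and $m_p=o(\ell)$. Part (i) is stronger than their sampling condition, which allows serial dependence and non-Gaussian tails. We assume nothing about the angles between $B$ and $\Lambda$.

The key quantity is
$$
\mu=n/g .
$$
Up to a constant, it bounds the share of any one country in the global factors. For strong factors, $\mu\asymp1/J$. Define
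$$
\varepsilon=\frac1{\sqrt T}+\frac{\sqrt p}{T}+\frac1{\sqrt{n\ell}},\qquad
\beta_s=\frac{\sqrt\ell\,\mu^{s-1/2}+\ell\,\mu^{2s-1/2}}{\sqrt p}.
$$

**Theorem 3.1.** *Suppose that Assumption 3.1 holds.*

*(i) Let $\mu\to0$ and let $s$ be fixed. Then*
$$
\|\widehat L_s-L\|_\Sigma=O_P(\varepsilon+\beta_s),\qquad \|\widehat L_s-L\|_{\max}=O_P(\eta+\mu^s).
$$
*If $\tau\ge C(\eta+\mu^s)$ for a large constant $C$, then*
$$
\|\widehat\Sigma_u-\Sigma_u\|=O_P(m_p\tau^{1-q}),\qquad
\|\widehat\Sigma_s-\Sigma\|_\Sigma=O_P(\varepsilon+\beta_s+m_p\tau^{1-q}).
$$

*(ii) There is $\mu_0>0$, depending only on the constants in Assumption 3.1, with the following property. If $\mu\le\mu_0$ and $s\ge\log p$, the statements in (i) hold with $\beta_s$ and $\mu^s$ deleted.*

**Remark 3.2.** For strong factors, $\beta_s\asymp J^{-s}+\sqrt n\,J^{-2s}$. The terms $T^{-1/2}+\sqrt p/T$ are those that appear when the factors are observed (Fan, Fan, and Lv, 2008), and they do not depend on the factor strengths. The corresponding second term in Choi and Kim (2023, Theorem 3.1) is $p^{11/2-5a_1+5c(1-a_2)}\log p/T$. Part (ii) covers strong factors with a fixed, sufficiently large $J$. Their results cover that case only when $B'\Lambda=0$.

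### 3.1 The Leading Bias

Define deterministic block diagonal matrices by $D_0=\Lambda\Lambda'$ and
$$
D_s^{jj}=\Pi_{\Lambda^j}\big\{(\Pi_BD_{s-1})^{jj}\big\},\qquad
Z_s^j=-(I-P_{\Lambda^j})D_s^{jj}(\Lambda^j)^\dagger . \tag{3.1}
$$
The matrix $Z_s$ describes how the estimated national loadings leave their true span. For Double-POET,
$$
Z_1^j=-(I-P_{\Lambda^j})B^j(B'B)^{-1}\Big\{B^{j\prime}\Lambda^j-B'\Lambda\Lambda'B^\dagger B^{j\prime}(\Lambda^j)^\dagger\Big\}.
$$
This vanishes when $B^{j\prime}\Lambda^j=0$, which explains the role of orthogonality in Choi and Kim (2023).

The recursion can be solved in the following model, which we call the *equal-angle design*. Let $k=r_j=1$, $p_j=n$, $\ell\le n$, and $\Sigma_u=I$. In each country, choose orthonormal vectors $v_j,w_j$ with entries of size $O(n^{-1/2})$. Fix $\phi\in(0,\pi/2)$, take $J_0\le J$ with $J_0\to\infty$, and set
$$
\Lambda^j=\sqrt\ell\,v_j,\qquad B^j=\sqrt n\,(v_j\cos\phi+w_j\sin\phi)\,\mathbf 1\{j\le J_0\}.
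$$
In this design $g=nJ_0$ and $\mu=1/J_0$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, $\mu\to0$, $s$ is fixed, and $\varepsilon=o(\beta_s)$. Then*
$$
\big\|\widehat L_s-BB'-(\Lambda+Z_s)(\Lambda+Z_s)'\big\|_\Sigma=o_P(\beta_s). \tag{3.2}
$$
*In the equal-angle design, $Z_s^j=-\theta_s\sqrt\ell\,w_j\,\mathbf 1\{j\le J_0\}$, where*
$$
\theta_s=\frac{\gamma_s}{J_0^{\,s}},\qquad \gamma_s=\frac{\sin\phi\cos\phi\,(1-\cos^{4s}\phi)}{1+\cos^2\phi},
$$
*and*
$$
\|\widehat L_s-L\|_\Sigma^2=(1+o_P(1))\,\frac{J_0}{p}\big(2\ell\theta_s^2+\ell^2\theta_s^4\big). \tag{3.3}
$$
*The leading term in (3.3) is of exact order $\beta_s^2$.*

**Remark 3.3.** For Double-POET, $\gamma_1=\cos\phi\sin^3\phi$. The bias is thus present at every angle strictly between $0$ and $\pi/2$, and is largest at $\pi/3$. With $J_0=J=20$ and $\ell=n=100$, roughly the dimensions of Choi and Kim's empirical study, the leading term gives an error below $0.024$. The bias is a concern for panels with a few very large groups.

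### 3.2 The Range of Consistency

A *regime* consists of the model sequences that satisfy Assumption 3.1(i)–(ii) with
$$
n\asymp p^c,\quad g\asymp p^{a_1},\quad \ell\asymp p^{ca_2},\quad T\asymp p^t,\quad m_p\lesssim\log p,
$$
where $0<c<a_1\le1$, $0<a_2\le1$, and $t>0$. We call an estimator *consistent in the regime* if some deterministic choice of $\tau$ gives
$$
\|\widehat\Sigma_s-\Sigma\|_\Sigma+\|\widehat\Sigma_u-\Sigma_u\|=o_P(1)
$$
for every such sequence. The second term rules out the trivial choice $\tau=0$, which returns $S$.

**Theorem 3.3.** *Let $t>1-a_1+c(1-a_2)$. The $s$-sweep estimator is consistent in the regime if and only if*
$$
t>\frac12\qquad\text{and}\qquad c<\frac{1+(4s-1)a_1}{2a_2+4s-1}. \tag{3.4}
$$
*For Double-POET, $t>1/2$ is necessary even without the initial restriction on $t$.*

By Remark 3.1, the theorem decides consistency of Double-POET for every $t>0$ and all exponents allowed by Choi and Kim. The table gives two cases.

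| Strengths | Choi and Kim (sufficient) | Double-POET (exact) | Two sweeps (exact) |
|---|---|---|---|
| $a_1=a_2=1$ | $\frac14<c<\frac34,\ t>\frac12$ | $c<\frac45,\ t>\frac12$ | $c<\frac89,\ t>\frac12$ |
| $a_1=a_2=0.9$ | $\frac13<c<\frac25,\ t>1+\frac c2$ | $c<\frac{37}{48},\ t>\frac12$ | $c<\frac{73}{88},\ t>\frac12$ |

One might hope that a small threshold lets $\widehat\Sigma_u$ cancel the bias of the factor part, so that their sum remains accurate. For strong factors and $T\lesssim p$, this does not happen.

**Theorem 3.4.** *Let $a_1=a_2=1$, $4/5\le c<1$, and $1/2<t\le1$. For every deterministic sequence $\tau\ge0$, the regime contains a model sequence with $\Sigma_u=I$ for which $\|\widehat\Sigma^{\mathcal D}-\Sigma\|_\Sigma$ does not tend to zero in probability.*

**Remark 3.4.** The failure cannot be seen by applying the same norm to one country. Since $S-\widehat B_1\widehat B_1'\succeq0$, we have $0\preceq(\widehat L^{\mathcal D})^{jj}\preceq S^{jj}$. Also $0\preceq L^{jj}\preceq\Sigma^{jj}$, and both factor blocks have rank at most $k+r_j$. Their difference, in the relative Frobenius norm of $\Sigma^{jj}$, is therefore $O_P(n^{-1/2}+\sqrt n/T)$ for any loadings. The portfolios whose risk is badly misjudged are cross-country positions such as $w_i-w_j$.

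## 4 Application to Portfolio Allocation

Double-POET was proposed for minimum variance allocation. We consider the unconstrained portfolio $\pi(A)=A^{-1}\mathbf 1/(\mathbf 1'A^{-1}\mathbf 1)$. To isolate the bias, we give the procedure the exact covariance matrix and the exact idiosyncratic part.

**Theorem 4.1.** *Consider the equal-angle design with $J_0=J$ even, $\ell=n\to\infty$, and $w_j=(-1)^j\mathbf 1_n/\sqrt n$. Fix $s$, run the procedure with $S=\Sigma$, and put $\widehat\Sigma_s=\widehat L_s+I$. The minimum variance is $1/p$, while $\hat\pi=\pi(\widehat\Sigma_s)$ satisfies*
$$
\hat\pi'\widehat\Sigma_s\hat\pi=\frac{1+o(1)}p,\qquad
\hat\pi'\Sigma\hat\pi=\frac{1+o(1)}p\Big(1+\frac{\gamma_s^2\,n}{J^{2s}}\Big).
$$

In this design, the Double-POET portfolio is asymptotically efficient if and only if $c<2/3$. For $2/3<c<4/5$, the covariance estimate is consistent in the relative Frobenius norm, yet it understates the variance of its own portfolio by an unbounded factor. With $s$ sweeps, the boundary moves to $2s/(2s+1)$.

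## 5 Conclusion

With strong factors, Double-POET tolerates many small countries but needs more than $p^{1/5}$ of them. Weaker factors shift this boundary and leave the critical sample size unchanged. The cause is an explicit rotation of the national loadings, which each further sweep reduces by a factor of order $\mu$.

Our upper bounds are proved for independent Gaussian observations. The distribution enters them only through Lemma A.1, so an extension to dependent or heavy-tailed returns requires only a version of that lemma. We have not determined what the iteration does when one country carries a large share of the global factors.

## A Appendix

Throughout, $\mu\le1$ and $\chi=\sqrt{\log p/T}$. Assumption 3.1 implies $\ell\lesssim n$, $g\lesssim p$, $m_p\gtrsim1$, $\ell\to\infty$, $\chi^2p/g\to0$, and $\chi^2n/\ell\to0$. It also implies that the absolute row sums of $\Sigma_u$ are $O(m_p)$. Matrix remainders $O(\cdot)$ and $o(\cdot)$ refer to the operator norm and are uniform in $j$.

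### A.1 Proof of Theorem 3.1

We compare the iterates with the regression estimates that would be available if the factors were observed. Write the $T\times p$ data matrix as $Y=GB'+E$, where $E=F\Lambda'+U$ and $G,F,U$ are independent Gaussian matrices. For these data matrices, a subscript $j$ selects the columns of country $j$, and $-j$ selects the others. Put
$$
Q_0=G(G'G)^{-1/2},\qquad M=I-Q_0Q_0',\qquad Q_j=MF_j(F_j'MF_j)^{-1/2},
$$
and define
$$
\widetilde B=Y'Q_0/\sqrt T,\qquad \widetilde\Lambda^j=Y_j'Q_j/\sqrt T,\qquad
\Xi=S-\widetilde B\widetilde B'-\widetilde\Lambda\widetilde\Lambda' .
$$

**Lemma A.1.** *For each $\delta>0$ there is $K\ge1$ with the following property. Let $\psi=K\sqrt{p/T}$ and $\xi=1+\sqrt\ell\,\psi$. For large $p$, with probability at least $1-\delta$,*

*(a) $\|\widetilde B-B\|_F+\|\widetilde\Lambda-\Lambda\|_F\lesssim\psi$;*

*(b) $\|\widetilde B-B\|_{2,\infty}+\|\widetilde\Lambda-\Lambda\|_{2,\infty}+\|S-\Sigma\|_{\max}+\|\Xi-\Sigma_u\|_{\max}\lesssim\chi$;*

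*(c) $\|\Xi\|\lesssim\ell+p/T$ and $\max_j\|\Xi^{jj}\|\lesssim1+n/T$;*

*(d) $\max_j\|\Xi^j\|\lesssim\xi$ and $\|\Xi\widetilde B\|\lesssim\sqrt g\,\xi$.*

*The implied constants do not depend on $\delta$.*

*Proof.* We have
$$
\widetilde B=B(G'G/T)^{1/2}+E'Q_0/\sqrt T,\qquad
\widetilde\Lambda^j=\Lambda^j(F_j'MF_j/T)^{1/2}+U_j'Q_j/\sqrt T. \tag{A.1}
$$
The entries of $E'Q_0$ and $U_j'Q_j$ are centered Gaussian with bounded variances. The matrices $G'G$ and $F_j'MF_j$ are Wishart of bounded dimension, with $T$ and $T-k$ degrees of freedom. Second moments and Markov's inequality give (a). Gaussian and Bernstein tail bounds, with a union bound, give the first three terms of (b). The fourth term follows from them.

For a standard Gaussian matrix $\Gamma$ and fixed $A_1,A_2$, with probability at least $1-e^{-x^2/2}$,
$$
\|A_1\Gamma A_2\|\le\|A_1\|_F\|A_2\|+\|A_1\|\|A_2\|_F+x\|A_1\|\|A_2\| \tag{A.2}
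$$
(Halko, Martinsson, and Tropp, 2011, Propositions 10.1 and 10.3). Take $x=\sqrt T$. With probability tending to one,
$$
\|U\|^2\lesssim T+p,\quad \max_j\|U_j\|^2\lesssim T+n,\quad \|F\Lambda'\|^2\lesssim\ell(T+J),\quad \|E\|^2\lesssim T\ell+p .
$$
Chebyshev's inequality also gives $\|E\|_F^2+\|F\Lambda'\|_F^2\lesssim Tp$. Part (c) now follows from (b) and the identities
$$
\Xi=E'ME/T-\widetilde\Lambda\widetilde\Lambda',\qquad \Xi^{jj}=U_j'(M-Q_jQ_j')U_j/T .
$$
Since $n/T\lesssim\ell$, we have $1+n/T\lesssim\xi$. It therefore suffices to prove (d) for the part of $\Xi$ outside the diagonal blocks.

In block row $j$, that part equals $T^{-1}$ times
$$
\Lambda^jF_j'ME_{-j}+U_j'M(F\Lambda')_{-j}+U_j'MU_{-j}.
$$
The matrix $F_j$ is independent of $ME_{-j}$, and $U_j$ is independent of $M(F\Lambda')_{-j}$. Apply (A.2) conditionally, with $x^2=K^2\min(J,T)$ and a union bound over $j$. The first two terms are $O(K\sqrt{\ell Tp})$. The third is at most $\|U_j\|\|U\|\lesssim T+\sqrt{\ell Tp}$. This proves the first bound in (d).

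Given $G$, the matrix $\widetilde B$ is independent of $ME$. For a fixed unit vector $z$, consider the vector with blocks $E_j'ME_{-j}z^{-j}/T$. Its mean has norm at most $2\|\Sigma_u\|$. Each coordinate is $T^{-1}$ times a sum of $T-k$ independent products of two Gaussian variables, with variances $O(1)$ and $O(\ell)$. The coordinate variances therefore sum to $O(p\ell/T)$. Applying Chebyshev's inequality to each normalized column of $\widetilde B$ proves the second bound. $\square$

From now on we work on this event and take $p$ so large that $\psi\le\chi\sqrt p$. By (b),
$$
\|\widetilde B-B\|=o(\sqrt g),\qquad \|\widetilde B^j-B^j\|=o(\sqrt n),\qquad \|\widetilde\Lambda^j-\Lambda^j\|=o(\sqrt\ell). \tag{A.3}
$$
In particular, $\widetilde B$ and $\widetilde\Lambda$ satisfy Assumption 3.1(ii). The definition of $\eta$ gives
$$
\xi^2\lesssim g\ell,\qquad 1+n/T+\sqrt\mu\,\xi\lesssim\min(\xi,\ell\eta). \tag{A.4}
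$$

The next lemma is a normalized form of the usual eigenvector identity for principal components; compare Bai (2003).

**Lemma A.2.** *Let $W$ have $d$ columns, with all eigenvalues of $W'W$ of exact order $\lambda$. Let $A$ be symmetric, with $\|A\|\le\lambda_{\min}(W'W)/4$ and $\|AW\|\lesssim\kappa\lambda^{3/2}$. Then $[WW'+A]_d=\widehat W\widehat W'$ for a matrix $\widehat W$ such that, with $X=\widehat W^\dagger$,*
$$
\widehat W=WH+AX,\qquad H=(I-X'AX)^{1/2}. \tag{A.5}
$$
*Moreover, for $\Delta=\widehat W-W$ and any conformable matrix $Q$,*
$$
\begin{gathered}
\|\Delta\|\lesssim\kappa\sqrt\lambda,\qquad \|H-I\|\lesssim\kappa,\qquad H-I=-\tfrac12W^{\dagger\prime}AW^\dagger+O(\kappa^2),\\
\|Q\Delta\|\lesssim\kappa\|QW\|+\|QA\widehat W\|/\lambda,\qquad
\|Q(X-W^\dagger)\|\lesssim(\|Q\Delta\|+\kappa\|QW\|)/\lambda .
\end{gathered}
$$

*Proof.* By Weyl's inequality, the eigenvalues of $\Omega=\widehat W'\widehat W$ are of order $\lambda$ and at least $3\|A\|$. The equation $(WW'+A)\widehat W=\widehat W\Omega$ gives $\widehat W=WH+AX$ with $H=W'X$. It also gives $H'H=I-X'AX$. By the polar decomposition, we can rotate $\widehat W$ so that $H$ is positive semidefinite. This proves (A.5).

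Next, $AX=(AWH+A\cdot AX)\Omega^{-1}$, where $\|H\|\lesssim1$ and $\|A\|\|\Omega^{-1}\|\le1/3$. Hence $\|AX\|\lesssim\kappa\sqrt\lambda$, and $\|H-I\|\le\|X'AX\|\lesssim\kappa$. The bounds on $\Delta$ and $Q\Delta$ follow from (A.5). They imply $\|\Omega^{-1}-(W'W)^{-1}\|\lesssim\kappa/\lambda$, which gives the bound on $Q(X-W^\dagger)$. Finally, $H-I=-\frac12X'AX-\frac12(H-I)^2$, and
$$
\|X'AX-W^{\dagger\prime}AW^\dagger\|\le\|X-W^\dagger\|\,(\|AX\|+\|AW^\dagger\|)\lesssim\kappa^2. \qquad\square
$$

Put $\widehat D_s=\widetilde\Lambda\widetilde\Lambda'-\widehat\Lambda_s\widehat\Lambda_s'$. The global step of sweep $s$ perturbs $\widetilde B\widetilde B'$ by $\widehat D_{s-1}+\Xi$. The national step perturbs $\widetilde\Lambda^j\widetilde\Lambda^{j\prime}$ by
$$
A_j=\Xi^{jj}-(\widehat B_s\widehat B_s'-\widetilde B\widetilde B')^{jj}.
$$
We choose all rotations as in Lemma A.2 and define
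$$
\Delta_s=\widehat B_s-\widetilde B,\qquad d_s=\|\widehat D_s\|,\qquad
x_s=\|\widehat\Lambda_s-\widetilde\Lambda\|_{2,\infty}+\|\widehat\Lambda_s-\widetilde\Lambda\|/\sqrt\ell,
$$
$$
\nu_j=\big(\|B^j\|^2+\|\widetilde B^j\|^2+\|\widehat B_s^j\|^2\big)/g,\qquad \zeta_j=1+n/T+\sqrt{\nu_j}\,\xi .
$$
The dependence of $A_j$, $\nu_j$, and $\zeta_j$ on $s$ is suppressed.

**Lemma A.3.** *If $\mu$ is below a small constant and $p$ is large, Lemma A.2 applies to every step. We have $\max_j\nu_j\lesssim\mu$ and $\sum_j\nu_j\lesssim1$, and*
$$
\|\Delta_s\|\lesssim\frac{d_{s-1}+\xi}{\sqrt g},\qquad
\|\Delta_s^j\|\lesssim\frac{d_{s-1}\|\widetilde B^j\|}{g}+\frac{\xi}{\sqrt g}, \tag{A.6}
$$
$$
\sqrt\ell\,\|\widehat\Lambda_s^j-\widetilde\Lambda^j\|\lesssim\|A_j\|\lesssim\nu_jd_{s-1}+\zeta_j,\qquad d_s\lesssim\mu d_{s-1}+\xi, \tag{A.7}
$$
$$
\|\Delta_s\|_{2,\infty}\lesssim\sqrt{\ell/n}\,(\mu x_{s-1}+\eta),\qquad x_s\lesssim\mu x_{s-1}+\eta. \tag{A.8}
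$$
*The constants depend on neither $s$ nor $\delta$.*

*Proof.* Note that $x_0\asymp1$. We argue by induction, assuming $x:=x_{s-1}\le x_0$. Write $D=\widehat D_{s-1}$ and $d=d_{s-1}$. Then $d\lesssim\ell x$ and $\|D\|_{2,\infty}\lesssim\sqrt\ell\,x$.

*Global step.* Since $\|D+\Xi\|\lesssim\ell+p/T\lesssim(\mu+o(1))g$, Lemma A.2 applies. By Lemma A.1(d), we may take $\kappa=(d+\xi)/g$, which gives the first bound in (A.6). Let $Q$ select country $j$. As $D$ is block diagonal,
$$
\|\Delta_s^j\|\lesssim\kappa\|\widetilde B^j\|+d\,(\|\widetilde B^j\|+\|\Delta_s^j\|)/g+\xi/\sqrt g .
$$
Absorbing the small term $d\|\Delta_s^j\|/g$ proves the second bound in (A.6). By (A.4), $\|\widehat B_s^j\|\lesssim\sqrt n$, so $\nu_j\lesssim\mu$. The $\nu_j$ have a bounded sum because $B$, $\widetilde B$, and $\widehat B_s$ have squared Frobenius norms $O(g)$.

*National step.* By (A.6) and (A.4),
$$
\|A_j\|\le\|\Xi^{jj}\|+(\|\widetilde B^j\|+\|\widehat B_s^j\|)\|\Delta_s^j\|
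\lesssim\nu_jd+\zeta_j\lesssim\ell(\mu x+\eta).
$$
Thus Lemma A.2 applies with $\kappa=\|A_j\|/\ell$, and (A.7) follows.

*Rows.* Each row of $D\widehat B_s$ has norm $O(x\sqrt{\ell n})$. Split $\Xi$ into $\Sigma_u$ and a matrix with entries $O(\chi)$. Each row of $\Xi\widehat B_s$ then has norm $O(m_p\|\widehat B_s\|_{2,\infty}+\chi\sqrt{pg})$. Use Lemma A.2 with $Q$ selecting one row, and absorb the term $m_p\|\Delta_s\|_{2,\infty}/g$. This gives
$$
\|\Delta_s\|_{2,\infty}\lesssim x\sqrt{\ell n}/g+m_p/g+\chi\sqrt{p/g},
$$
which implies the first bound in (A.8).

The entries of $A_j-\Sigma_u^{jj}$ are therefore $O(\chi+\|\Delta_s\|_{2,\infty})$. The same argument for the national step gives
$$
\|\widehat\Lambda_s-\widetilde\Lambda\|_{2,\infty}\lesssim\max_j\|A_j\|/\ell+m_p/\ell+(\chi+\|\Delta_s\|_{2,\infty})\sqrt{n/\ell}\lesssim\mu x+\eta .
$$
This completes (A.8). For small $\mu$ and $\eta$ it gives $x_s\le x_0$, which closes the induction. $\square$

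To pass to the relative norm, let $\|\cdot\|_{(4)}$ be the Schatten 4-norm and put
$$
N(R)=p^{-1/2}\big(\|\Sigma^{-1/2}R\|_F+\|\Sigma^{-1/2}R\|_{(4)}^2\big).
$$
Then $N(R_1+R_2)\le2N(R_1)+2N(R_2)$. If $WW'\preceq\Sigma$, expanding the product and using Hölder's inequality gives
$$
\|(W+Z+R)(W+Z+R)'-(W+Z)(W+Z)'\|_\Sigma\le2N(R)+2\sqrt{N(Z)N(R)}. \tag{A.9}
$$
Let $R$ be block diagonal with boundedly many columns in each block. Then
$$
\sqrt p\,N(R)\lesssim\Big(\sum_j\|R^j\|^2\Big)^{1/2}+\Big(\sum_j\|R^j\|^4\Big)^{1/2}.
$$
Note that $\zeta_j/\sqrt\ell\lesssim\ell^{-1/2}+\sqrt{n/T}+\sqrt{\nu_j}\,\psi$, and that $\sum_j\min(\nu_j,\rho\mu)^a\lesssim(\rho\mu)^{a-1}$ for $a=2,4$. Hence, for $\rho\lesssim1$,
$$
\|R^j\|\lesssim\zeta_j/\sqrt\ell+\sqrt\ell\,\mu^{s-1}\min(\nu_j,\rho\mu)\ \text{ for all }j
\quad\Longrightarrow\quad N(R)\lesssim\varepsilon+\sqrt\rho\,\beta_s . \tag{A.10}
$$
Here and below, constants that multiply $\varepsilon$ may depend on $K$.

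**Proof of Theorem 3.1.** (i) Lemma A.3 gives $d_s\lesssim\ell\mu^s+\xi$ and $x_s\lesssim\mu^s+\eta$. By (A.7), (A.10), and Lemma A.1(a),
$$
N(\widehat\Lambda_s-\Lambda)\lesssim\varepsilon+\beta_s .
$$
For the global part, (A.6) gives
$$
\|\Sigma^{-1/2}\Delta_{s+1}\|\lesssim g^{-1/2}+\sqrt\mu\,\psi+\sqrt\ell\,\mu^{s+1/2}. \tag{A.11}
$$

Double-POET uses $\widehat B_1$, whose unweighted error is larger. However, most of that error lies in directions where $\Sigma$ is large. By (A.5),
$$
\Delta_1=\widetilde B(H-I)+\widetilde\Lambda\widetilde\Lambda'X+\Xi X. \tag{A.12}
$$
Both $\Sigma^{-1/2}\widetilde B$ and $\Sigma^{-1/2}\widetilde\Lambda$ have norm $O(1+\psi)$, while $\|H-I\|+\|\widetilde\Lambda'X\|\lesssim\sqrt\mu$. Also
$$
\|\Xi X\|\lesssim\frac{\|\Xi\widetilde B\|+\|\Xi\|\|\Delta_1\|}{g}\lesssim\frac{\xi}{\sqrt g}+\frac{(\ell+p/T)\,\ell}{g^{3/2}}.
$$
Therefore
$$
\|\Sigma^{-1/2}\Delta_1\|\lesssim\sqrt\mu\,(1+\psi)+\sqrt\ell\,\mu^{3/2}. \tag{A.13}
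$$
Let $\widehat B$ denote the global loadings of either estimator. Since $\sqrt{\mu/p}\le\beta_1/\sqrt\ell$, the bounds (A.11), (A.13), and Lemma A.1(a) yield
$$
N(\widehat B-B)=O(\varepsilon)+o(\beta_s). \tag{A.14}
$$
The bound on $\|\widehat L_s-L\|_\Sigma$ follows from (A.9) with $Z=0$.

By (A.8) and Lemma A.1(b), the entries of $\widehat L_s-L$ and of $S-\widehat L_s-\Sigma_u$ are $O(\eta+\mu^s)$. The constant does not depend on $\delta$, so this holds with probability tending to one. We finish as in Bickel and Levina (2008). Entries for which $|\sigma_{u,ii'}|$ is below half the threshold are set to zero, and all other entries have error $O(\tau)$. Each absolute row sum of $\widehat\Sigma_u-\Sigma_u$ is thus at most a constant times $\sum_{i'}\min(|\sigma_{u,ii'}|,\tau)\le m_p\tau^{1-q}$. The last claim follows from $\|A\|_\Sigma\lesssim\|A\|$.

(ii) Choose $\mu_0$ so that Lemma A.3 applies and the recursions for $d_s$ and $x_s$ contract by a factor of at most $1/e$. For $s\ge\log p$, we get $d_{s-1}+d_s\lesssim\xi$ and $x_s\lesssim\eta$. Then $\|\widehat\Lambda_s^j-\widetilde\Lambda^j\|\lesssim\zeta_j/\sqrt\ell$ and $\|\Delta_{s+1}\|\lesssim g^{-1/2}+\psi$. The argument for (i) applies with no bias terms. $\square$

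### A.2 Proof of Theorem 3.2

We prove by induction on $s$ that
$$
\widehat D_s=D_s+o(\ell\mu^s)+O(\xi). \tag{A.15}
$$
For $s=0$, this follows from (A.3). Let $s\ge1$, and put $D=\widehat D_{s-1}$, $d=d_{s-1}$, and $\kappa=(d+\xi)/g=o(1)$.

*Global step.* By (A.5), $\Delta_s^j=\widetilde B^j(H-I)+D^{jj}X^j+\Xi^jX$. Lemmas A.1(d) and A.2 give
$$
H-I=-\tfrac12\widetilde B^{\dagger\prime}D\widetilde B^\dagger+O(\kappa^2+\xi/g). \tag{A.16}
$$
Using also (A.6) and the bound on $Q(X-W^\dagger)$ in Lemma A.2, we obtain
$$
\Delta_s^j=D^{jj}(\widetilde B^\dagger)^j-\tfrac12\widetilde B^j\widetilde B^{\dagger\prime}D\widetilde B^\dagger+O\big(\kappa d\|\widetilde B^j\|/g+\xi/\sqrt g\big).
$$
By (A.6) and $\|\Delta_s^j\|^2\lesssim g\nu_j$, we have $\|\Delta_s^j\|^2\lesssim\kappa\nu_jd+\sqrt{\nu_j}\,\xi$. Hence
$$
(\widehat B_s\widehat B_s'-\widetilde B\widetilde B')^{jj}=(\Pi_{\widetilde B}D)^{jj}+O(\kappa\nu_jd+\sqrt{\nu_j}\,\xi).
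$$

For block diagonal $D$, each of the three terms of $(\Pi_{\widetilde B}D)^{jj}$ contains $\widetilde B^j$ twice. The linear map $D\mapsto(\Pi_{\widetilde B}D)^{jj}$ therefore has norm $O(\nu_j)$. The same is true with $B$ in place of $\widetilde B$, and by (A.3) the two maps differ by $o(\mu)$. In particular,
$$
\|D_s^{jj}\|\lesssim\ell\mu^{s-1}\nu_j,\qquad \|Z_s^j\|\lesssim\sqrt\ell\,\mu^{s-1}\nu_j . \tag{A.17}
$$
The induction hypothesis now gives
$$
A_j=-(\Pi_BD_{s-1})^{jj}+o(\ell\mu^s)+O(\zeta_j).
$$

*National step.* Write $P_j=P_{\Lambda^j}$. Since $\|A_j\|=o(\ell)$, Lemma A.2 and (A.3) give
$$
\widehat\Lambda_s^j-\widetilde\Lambda^j=(I-\tfrac12P_j)A_j(\Lambda^j)^\dagger+o(\|A_j\|/\sqrt\ell).
$$
Thus $\widehat D_s^{jj}=-\Pi_{\Lambda^j}A_j+o(\|A_j\|)$, which proves (A.15). We also obtain
$$
(I-P_j)(\widehat\Lambda_s^j-\widetilde\Lambda^j)=Z_s^j+o(\sqrt\ell\,\mu^s)+O(\zeta_j/\sqrt\ell). \tag{A.18}
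$$
The condition $\varepsilon=o(\beta_s)$ has not been used so far.

*The remainder.* Write $\widehat\Lambda_s-\Lambda-Z_s=(\widetilde\Lambda-\Lambda)+R_1+R_2$, where
$$
R_1^j=P_j(\widehat\Lambda_s^j-\widetilde\Lambda^j),\qquad R_2^j=(I-P_j)(\widehat\Lambda_s^j-\widetilde\Lambda^j)-Z_s^j .
$$
Lemma A.1(a) gives $N(\widetilde\Lambda-\Lambda)\lesssim\varepsilon$. By (A.7), (A.17), and (A.18), the matrix $R_2$ satisfies the hypothesis of (A.10) with some $\rho\to0$.

Next, $R_1=\Lambda C$ for a block diagonal $C$ with $\|C^j\|\lesssim\|\widehat\Lambda_s^j-\widetilde\Lambda^j\|/\sqrt\ell$. Since $\|\Sigma^{-1/2}\Lambda\|\le1$, the calculation behind (A.10) gives $N(R_1)\lesssim(\varepsilon+\beta_s)/\sqrt\ell$.

Hence $N(\widehat\Lambda_s-\Lambda-Z_s)=o(\beta_s)$, while $N(Z_s)\lesssim\beta_s$. Now (3.2) follows from (A.9) and (A.14).

*The equal-angle design.* For $j>J_0$ and $s\ge1$, we have $D_s^{jj}=0$. For $j\le J_0$, induction shows that
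$$
D_s^{jj}=\alpha_sv_jv_j'+b_s(v_jw_j'+w_jv_j'),
$$
with coefficients that do not depend on $j$, starting from $\alpha_0=\ell$ and $b_0=0$. Indeed, put $h_j=v_j\sin\phi-w_j\cos\phi$ and
$$
z_s=h_j'D_s^{jj}h_j=\alpha_s\sin^2\phi-2b_s\sin\phi\cos\phi .
$$
The unit vector $h_j$ is orthogonal to $B^j$ in the plane of $v_j$ and $w_j$. It follows that $(\Pi_BD_s)^{jj}=(D_s^{jj}-z_sh_jh_j')/J_0$. The map $\Pi_{\Lambda^j}$ deletes the $w_jw_j'$ term, so
$$
J_0\alpha_{s+1}=\alpha_s-z_s\sin^2\phi,\qquad J_0b_{s+1}=b_s+z_s\sin\phi\cos\phi,\qquad J_0z_{s+1}=z_s\cos^4\phi .
$$
With $z_0=\ell\sin^2\phi$, we get
$$
J_0^{\,s}b_s=\ell\sin^3\phi\cos\phi\sum_{i=0}^{s-1}\cos^{4i}\phi=\ell\gamma_s .
$$
This proves the formula for $Z_s$.

Regard $v_j$ and $w_j$ as vectors in $\mathbb R^p$. Then
$$
(\Lambda+Z_s)(\Lambda+Z_s)'-\Lambda\Lambda'=\sum_{j\le J_0}\big\{\ell\theta_s^2w_jw_j'-\ell\theta_s(v_jw_j'+w_jv_j')\big\}.
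$$
Apply to both families $(v_j)_{j\le J_0}$ and $(w_j)_{j\le J_0}$ the same orthogonal matrix, whose first row is constant. The sum keeps its form, and the $J_0$ new planes are invariant under $\Sigma$. On all but the first, $\Sigma=\operatorname{diag}(\ell+1,1)$. Each of these planes contributes $2\ell^2\theta_s^2/(\ell+1)+\ell^2\theta_s^4$ to $p\|\cdot\|_\Sigma^2$. On the first plane $\Sigma$ is larger, so its contribution is no greater. Together with (3.2), this proves (3.3). $\square$

### A.3 Proof of Theorem 3.3

The restriction on $t$ makes $\eta$ polynomially small. We have
$$
\varepsilon=\sqrt p/T+o(1),\qquad \beta_s=\ell\mu^{2s-1/2}/\sqrt p+o(1),
$$
and the displayed term of $\beta_s$ has order $p^{\,ca_2+(2s-1/2)(c-a_1)-1/2}$. So (3.4) is equivalent to $\varepsilon+\beta_s\to0$. Sufficiency follows from Theorem 3.1, with $\tau$ a sufficiently slowly decaying power of $p$.

For necessity, note that
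$$
\|\widehat L_s-L\|_\Sigma\lesssim\|\widehat\Sigma_s-\Sigma\|_\Sigma+\|\widehat\Sigma_u-\Sigma_u\|
$$
for any $\tau$. Suppose that (3.4) fails, and take the equal-angle design with $J_0\asymp p^{a_1-c}$. All rates are sums of powers of $p$, so there are two cases.

If $\varepsilon=o(\beta_s)$, then $\beta_s\gtrsim1$, and (3.3) shows inconsistency.

Otherwise $\beta_s\lesssim\varepsilon$, so $t\le1/2$ and $\varepsilon\asymp\sqrt p/T\gtrsim1$. Since $\widehat L_s\succeq\widehat B\widehat B'$ and $L\preceq\Sigma$,
$$
\sqrt p\,\|\widehat L_s-L\|_\Sigma\ge\|\Sigma^{-1/2}\widehat B\|^2-1. \tag{A.19}
$$
Each column of $\Sigma^{-1/2}E'Q_0$ is Gaussian, and its covariance matrix has at least $p-k$ unit eigenvalues. By (A.1), $\|\Sigma^{-1/2}\widetilde B\|^2\gtrsim p/T$ with probability tending to one. By (A.11) or (A.13),
$$
\|\Sigma^{-1/2}(\widehat B-\widetilde B)\|^2=o(1+p/T+\sqrt p\,\beta_s)=o(p/T).
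$$
Hence (A.19) gives $\|\widehat L_s-L\|_\Sigma\gtrsim\sqrt p/T\gtrsim1$.

For the last claim, the singular value decomposition gives $\widehat B_1=Y'Q/\sqrt T$ for some $Q$ with orthonormal columns. When $T=o(p)$, the smallest singular value of the standard Gaussian matrix $Y\Sigma^{-1/2}$ is $(1+o_P(1))\sqrt p$. So (A.19) gives the same lower bound for Double-POET, whatever $\Sigma$ is. $\square$

### A.4 Proof of Theorem 3.4

Use the equal-angle design with $J_0=J$, $\phi=\pi/4$, and $n$ even. Let $v_j$ and $w_j$ be the normalized indicators of the first and second halves of country $j$. Take $\ell=\rho n$, with a constant $\rho\in(0,1]$ chosen below. Since $J\lesssim p^{1/5}$ and $t>1/2$, we have $\eta=o(1/J)$, $\varepsilon\to0$, and $\beta_1\gtrsim1$.

*Case 1: $\liminf\tau J>0$.* The constants in (A.8) do not depend on $\rho$, and $\|\widetilde\Lambda\|_{2,\infty}\le\sqrt{2\rho}+o(1)$. For large $p$, it follows that
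$$
\|S-\widehat L^{\mathcal D}-I\|_{\max}\le C\sqrt\rho/J,
$$
with $C$ independent of $\rho$. Choose $\rho$ so small that every off-diagonal entry is thresholded to zero. Then $\|\widehat\Sigma_u-I\|=o_P(1)$, and (3.3) proves the claim.

*Case 2: $\tau J\to0$ along a subsequence.* Take $\rho=1$. An asset $i$ in the second half of a country has global loading $1$ and national loading $0$. In row $i$ of (A.12), the last two terms are $O(\eta)$, by the row bounds in Lemmas A.1 and A.3. Since $\xi/g=o(1/J)$, equation (A.16) gives $H-1=-1/(4J)+o(1/J)$. Thus row $i$ of $\Delta_1$ equals $-1/(4J)+o(1/J)$.

For any two such assets $i,i'$ in different countries, we obtain uniformly
$$
(S-\widehat L^{\mathcal D})_{ii'}=\frac1{2J}+o(1/J).
$$
All these entries exceed their thresholds. Let $I_1$ and $I_2$ be the second-half assets of the countries $j\le J/2$ and $j>J/2$, respectively. On $I_1\times I_2$, hard thresholding gives $\widehat\Sigma^{\mathcal D}=S$. Soft thresholding subtracts from this the rank-one matrix of threshold levels.

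For $a=1,2$, let $V_a$ be an orthonormal basis of the vectors that are supported on $I_a$ and orthogonal to every $w_j$. These two spaces have dimension of order $p$, and $\Sigma$ acts on them as the identity. Hence $YV_1$ and $YV_2$ are independent standard Gaussian matrices. Since $T\lesssim p$, with probability tending to one,
$$
\|V_1'SV_2\|_F^2\asymp p^2/T,\qquad \|V_1'SV_2\|^2\lesssim p^2/T^2 .
$$
As $V_1'\Sigma V_2=0$, the Eckart–Young theorem gives
$$
p\,\|\widehat\Sigma^{\mathcal D}-\Sigma\|_\Sigma^2\ge\|V_1'\widehat\Sigma^{\mathcal D}V_2\|_F^2\ge\|V_1'SV_2\|_F^2-\|V_1'SV_2\|^2\gtrsim p^2/T\gtrsim p. \qquad\square
$$

### A.5 Proof of Theorem 4.1

When $S=\Sigma$, the conclusions of Lemma A.1 hold with $\widetilde B=B$, $\widetilde\Lambda=\Lambda$, $\Xi=I$, and $T=\infty$. The deterministic arguments above therefore apply.

We first check that all blocks $\widehat B_s^j$ and $\widehat\Lambda_s^j$ lie in the planes $(v_j,w_j)$, with coordinates that do not depend on $j$. Suppose this holds for $\widehat\Lambda_{s-1}$. Then $\Sigma-\widehat\Lambda_{s-1}\widehat\Lambda_{s-1}'$ leaves invariant the plane spanned by $\sum_jv_j$ and $\sum_jw_j$. Its eigenvalues on the orthogonal complement are $O(n)$, while its largest eigenvalue has order $p$. So $\widehat B_s$ lies in that plane. The national step then solves the same two-dimensional problem in every country, which completes the induction.

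Write $\widehat\Lambda_s^j=\lambda_1v_j+\lambda_2w_j$. By (A.8) and (A.18),
$$
\lambda_1=(1+o(1))\sqrt n,\qquad \lambda_2=-(1+o(1))\sqrt n\,\theta_s+O(n^{-1/2}).
$$
Let $v^*=J^{-1/2}\sum_j(-1)^jv_j$, and define $w^*$ in the same way. Then $\mathbf 1=\sqrt p\,w^*$. Because $J$ is even, both vectors are orthogonal to the true and the estimated global loadings.

The plane $(v^*,w^*)$ is therefore invariant under $\Sigma$ and $\widehat\Sigma_s$. On it, they act as $\operatorname{diag}(n+1,1)$ and $I+\lambda\lambda'$, where $\lambda=(\lambda_1,\lambda_2)'$. So $\mathbf 1'\Sigma^{-1}\mathbf 1=p$, and inverting the $2\times2$ matrix gives
$$
\hat\pi=\frac1{\sqrt p}\Big(w^*-\frac{\lambda_1\lambda_2}{1+\lambda_1^2}\,v^*\Big).
$$
Consequently,
$$
p\,\hat\pi'\widehat\Sigma_s\hat\pi=1+\frac{\lambda_2^2}{1+\lambda_1^2},\qquad
p\,\hat\pi'\Sigma\hat\pi=1+\frac{(n+1)\lambda_1^2\lambda_2^2}{(1+\lambda_1^2)^2}.
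$$
Substituting the expressions for $\lambda_1$ and $\lambda_2$ proves the theorem. $\square$
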